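# A direct proof of convergence for population-level reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leslie and Collins introduced a model in which a population learns action values from observed rewards and, on a slower timescale, moves towards a randomly perturbed best response to those values. We give a short, self-contained proof of their two convergence theorems, under their conditions on the perturbations and learning rates. Almost surely the learned values track the true ones and, if the smooth best response is Lipschitz, the population approaches the chain recurrent set of the smooth best response dynamics. It approaches the set of Nash distributions in zero-sum games, games with an interior ESS, partnership games with isolated Nash distributions, and supermodular games with a unique Nash distribution. The proof for these four classes uses no differential equation, and rests on one inequality for running averages.

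*Key words:* population games, reinforcement learning, smooth best response, two timescales, elementary proof

## 1 Introduction

Convergence of learning in games is usually proved by passing to a differential equation and then finding its chain recurrent set. Leslie and Collins (n.d.) treat their population-level model in this way. Their proof draws on four substantial results:

- the two-timescales theorem of Borkar (1997);
- the limit set theorem for asymptotic pseudotrajectories (Benaïm, 1999);
- the representation of random payoff perturbations by a deterministic smoothing function (Hofbauer and Sandholm, 2002);
- Hofbauer and Sandholm's description of the chain recurrent set, obtained from Lyapunov functions and the theory of strongly monotone flows.

We prove the same theorems without any of these. Beyond calculus, we use the almost sure convergence of $L^2$-bounded martingales and, for the statement about chain recurrence only, Gronwall's inequality.

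The reason this is possible is that both updates in the model are running averages, and the upper limit of a running average is at most that of its inputs. This one fact keeps every action in use, makes the learned values accurate, and settles supermodular games. The other three classes are handled by a single further running average, of a quadratic form in the population's direction of motion.

Section 2 treats general games, Section 3 the four classes, and Section 4 an example. Theorems 2 and 4 carry the same numbers as in Leslie and Collins's paper.

### 1.1 Framework

The game has actions $1,\dots,m$, and action $a$ earns $A_{ab}$ against action $b$. A population state is a point $\pi$ of the probability simplex $\Delta\subset\mathbb R^m$, and $A\pi$ is its vector of expected rewards. We write $e_a$ for the $a$th coordinate vector.

An individual with value estimates $q\in\mathbb R^m$ draws a random vector $\varepsilon$ from a fixed distribution and picks the action maximising $q(a)+\varepsilon(a)$. We assume:

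**(P)** For every $q$ the maximiser is almost surely unique, and each action is the maximiser with positive probability.

This holds whenever $\varepsilon$ has a strictly positive density, as in the setting that Leslie and Collins take from Hofbauer and Sandholm (2002). The law of the maximiser is the *smooth best response* $\beta(q)\in\operatorname{int}(\Delta)$. A unique maximiser survives small changes in $q$, so $\beta$ is continuous by bounded convergence.

Put $f(\pi)=\beta(A\pi)$. The fixed points of $f$ are the *Nash distributions*, and we denote their set by $E$. The *smooth best response dynamics* are

$$\dot\pi=F(\pi):=f(\pi)-\pi. \tag{1}$$

If $\beta$ is globally Lipschitz, (1) has a unique solution $\phi_t(p)$ from each $p\in\Delta$. It stays in $\Delta$ for $t\ge0$, since $\phi_t(p)=e^{-t}p+\int_0^te^{s-t}f(\phi_s(p))\,ds$. A point $p\in\Delta$ is *chain recurrent* if for all $\eta,T>0$ there are points $p=y_0,y_1,\dots,y_k=p$ of $\Delta$, with $k\ge1$, and times $u_i\ge T$ such that $\|\phi_{u_i}(y_i)-y_{i+1}\|<\eta$ for $0\le i<k$. The set of such points is $\mathrm{CR}$.

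### 1.2 Related work

Other authors have analysed coupled learning schemes directly in discrete time. Chen *et al.* (2023) obtain finite-sample bounds for a closely related algorithm in two-player zero-sum games with Boltzmann choice, and they too use a uniform lower bound on action probabilities. Vidyasagar (2026) gives a martingale treatment of two-timescales stochastic approximation. It assumes a globally exponentially stable equilibrium, so it does not cover games with several Nash distributions.

The closest antecedents of Lemma 3 are in continuous time. Hofbauer (2000) and Hofbauer and Sandholm (2002) use as a Lyapunov function the smoothed payoff lost by not playing a smooth best response. Shamma and Arslan (2004) use such a function to treat zero-sum and identical-interest games together. Fox and Shamma (2013) and Park *et al.* (2018, Proposition III.8) interpret estimates of this kind as passivity. Our lemma is a discrete analogue that needs neither the smoothing function nor its derivatives. It replaces the Lyapunov function by a scalar running average and compares that average with one fixed value vector at a time.

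The remaining devices are adapted from classical ones. Lemma 1 and the removal of a convergent noise series are standard in stochastic approximation (Kushner and Clark, 1978; Bertsekas and Tsitsiklis, 1996). The chain in Theorem 2 and the level-crossing step for partnership games are elementary cases of arguments of Benaïm (1999). The step that follows the level crossing is the usual proof of Barbalat's lemma. For supermodular games we use the stochastic dominance order, as do Hofbauer and Sandholm (2002), together with the monotonicity of maximisers (Topkis, 1978) and a squeezing argument in the manner of Milgrom and Roberts (1990).

## 2 The two-timescales process

Fix any $Q_0\in\mathbb R^m$ and $\pi_0\in\Delta$. At stage $n$, given the past $\mathcal F_n$, two actions $a_n,b_n$ are drawn independently from $\pi_n$. The values and the population state are updated by

$$Q_{n+1}=Q_n+\lambda_nU_n,\qquad U_n=e_{a_n}\{A_{a_nb_n}-Q_n(a_n)\}+e_{b_n}\{A_{b_na_n}-Q_n(b_n)\}, \tag{2}$$

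$$\pi_{n+1}=\pi_n+\mu_nd_n,\qquad d_n=\beta(Q_n)-\pi_n. \tag{3}$$

The rates $\lambda_n>0$ and $\mu_n\in[0,1]$ are deterministic and satisfy

$$\sum_n\lambda_n^2<\infty,\qquad \sum_n\mu_n=\infty,\qquad \mu_n/\lambda_n\to0. \tag{4}$$

Leslie and Collins also list $\sum\lambda_n=\infty$ and $\sum\mu_n^2<\infty$, both of which follow from (4).

**Lemma 1** *Let $x_n,y_n,\alpha_n$ be real sequences with $\sum\alpha_n=\infty$. Suppose that, for all large $n$, $\alpha_n\in[0,1]$ and*

$$x_{n+1}\le(1-\alpha_n)x_n+\alpha_ny_n.$$

*Then $\limsup x_n\le\limsup y_n$.*

**Proof** Let $c>\limsup y_n$. For large $n$ we have $(x_{n+1}-c)^+\le(1-\alpha_n)(x_n-c)^+\le e^{-\alpha_n}(x_n-c)^+$. Hence $(x_n-c)^+\to0$. ∎

**Theorem 2 (Leslie and Collins)** *Assume (P) and (4). Then, almost surely,*

$$\|Q_n-A\pi_n\|\to0. \tag{5}$$

*If also $\beta$ is globally Lipschitz, then $\operatorname{dist}(\pi_n,\mathrm{CR})\to0$ almost surely.*

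**Proof** *Every action stays in use.* Once $\lambda_n\le\frac12$, each $Q_{n+1}(a)$ is a convex combination of $Q_n(a)$ and an entry of $A$, even when $a_n=b_n$. The finitely many earlier stages have finitely many possible outcomes. So all the $Q_n$ lie in a deterministic compact set, on which every coordinate of $\beta$ is at least some $\delta>0$.

Fix an action $a$. Lemma 1, applied to $-\pi_n(a)$ in (3), gives $\liminf\pi_n(a)\ge\delta$. Thus $\alpha_n=2\lambda_n\pi_n(a)$ satisfies $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\mu_n=o(\alpha_n)$.

*The values become accurate.* Let $D_n=(Q_n-A\pi_n)(a)$. By (2), $\mathbb E(U_n(a)\mid\mathcal F_n)=-2\pi_n(a)D_n$. Therefore

$$D_{n+1}=(1-\alpha_n)D_n+\lambda_nM_n+O(\mu_n),$$

where the $M_n=U_n(a)+2\pi_n(a)D_n$ are uniformly bounded martingale differences. Since $\sum\lambda_n^2<\infty$, the series $\sum\lambda_nM_n$ converges almost surely, and its tails $R_n=\sum_{k\ge n}\lambda_kM_k$ tend to zero. Adding $R_{n+1}=R_n-\lambda_nM_n$ gives

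$$D_{n+1}+R_{n+1}=(1-\alpha_n)(D_n+R_n)+\alpha_nR_n+O(\mu_n).$$

The last two terms are $o(\alpha_n)$, so Lemma 1 gives $|D_n+R_n|\to0$. This proves (5). As $\beta$ is uniformly continuous on bounded sets, it follows that

$$d_n=f(\pi_n)-\pi_n+o(1). \tag{6}$$

*Limit points are chain recurrent.* Now let $F$ have Lipschitz constant $K$. Put $t_n=\sum_{j<n}\mu_j$, and let $x(t)=\pi_n+(t-t_n)d_n$ on $[t_n,t_{n+1}]$. By (6), $\dot x(t)-F(x(t))\to0$ as $t\to\infty$, where $\dot x$ is the right derivative.

Let $p$ be a limit point of $(\pi_n)$, and let $\rho,T>0$. Choose $s$ and $s'\ge s+T$ such that $x(s)$ and $x(s')$ are within $\rho$ of $p$, and $\|\dot x-F(x)\|\le\rho$ on $[s,\infty)$. Cut $[s,s']$ into $k=\lfloor(s'-s)/T\rfloor$ intervals of equal length $u\in[T,2T)$. Set $y_0=y_k=p$, and $y_i=x(s+iu)$ for $0<i<k$. Comparing $x$ with the solution from $y_i$ on each interval, Gronwall's inequality gives

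$$\|\phi_u(y_i)-y_{i+1}\|\le(\rho+2T\rho)e^{2KT}+\rho .$$

Since $\rho$ is arbitrary, $p\in\mathrm{CR}$. Compactness of $\Delta$ now gives $\operatorname{dist}(\pi_n,\mathrm{CR})\to0$. ∎

## 3 Convergence to Nash distributions

The four classes of games are as follows.

**Zero-sum games** These have $A^T=-A$.

**Games with an interior ESS** These have an equilibrium $\pi^\star\in\operatorname{int}(\Delta)$ with $\pi^\star\cdot A\pi>\pi\cdot A\pi$ for all $\pi\in\Delta\setminus\{\pi^\star\}$ near $\pi^\star$.

**Partnership games** These have $A^T=A$.

**Supermodular games** Here $A_{a'b}-A_{ab}$ increases with $b$ whenever $a'>a$. We need only that it is nondecreasing.

From now on we fix a sample path on which (6) holds. The rest of the argument is deterministic and needs no Lipschitz condition.

Consider the normalised expected maximum

$$W(q)=\mathbb E\Big[\max_a\{q(a)+\varepsilon(a)\}-\max_a\varepsilon(a)\Big],$$

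whose integrand is bounded in absolute value by $\max_a|q(a)|$. The action that is best at $q$ is still available at $q'$, so $W(q')\ge W(q)+\beta(q)\cdot(q'-q)$. Together with the same inequality for $q$ and $q'$ exchanged, this gives

$$0\le W(q')-W(q)-\beta(q)\cdot(q'-q)\le\{\beta(q')-\beta(q)\}\cdot(q'-q). \tag{7}$$

Hence $W$ is differentiable with $\nabla W=\beta$, a familiar identity of discrete choice theory (McFadden, 1981). From (6), (7) and the uniform continuity of $f$ on $\Delta$,

$$W(A\pi_{n+1})-W(A\pi_n)=\mu_n\{(\pi_n+d_n)\cdot Ad_n+o(1)\}. \tag{8}$$

Define the bounded running average

$$g_0=0,\qquad g_{n+1}=(1-\mu_n)g_n+\mu_n\,d_n\cdot Ad_n. \tag{9}$$

In every game, this one number detects Nash distributions.

**Lemma 3** *If $(p,g)$ is a limit point of $(\pi_n,g_n)$ with $g\le0$, then $g=0$ and $p\in E$.*

**Proof** Fix $q\in\mathbb R^m$ and put

$$h_n=W(A\pi_n)-W(q)-\pi_n\cdot(A\pi_n-q).$$

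The increment of $\pi_n\cdot(A\pi_n-q)$ is $\mu_n\{\pi_n\cdot Ad_n+d_n\cdot(A\pi_n-q)\}+O(\mu_n^2)$. Subtracting it from (8),

$$h_{n+1}-h_n=\mu_n\{d_n\cdot Ad_n-d_n\cdot(A\pi_n-q)+o(1)\}.$$

The left inequality of (7) gives $W(A\pi_n)-W(q)\le f(\pi_n)\cdot(A\pi_n-q)$. So, by (6), $h_n\le d_n\cdot(A\pi_n-q)+o(1)$. Inserting this and subtracting (9), we obtain

$$h_{n+1}-g_{n+1}\le(1-\mu_n)(h_n-g_n)+\mu_n\,o(1).$$

By Lemma 1, $\limsup(h_n-g_n)\le0$. Along a subsequence converging to $(p,g)$, this becomes

$$W(Ap)-p\cdot Ap\le W(q)-p\cdot q+g\qquad\text{for every }q\in\mathbb R^m. \tag{10}$$

Taking $q=Ap$ gives $g\ge0$, so $g=0$. Then $Ap$ minimises $q\mapsto W(q)-p\cdot q$, and the gradient $\beta(Ap)-p$ vanishes. ∎

**Theorem 4 (Leslie and Collins)** *Assume (P) and (4). Then $\operatorname{dist}(\pi_n,E)\to0$ almost surely in*

1. *zero-sum games,*
2. *games with an interior ESS,*
3. *partnership games with isolated Nash distributions,*
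4. *supermodular games with a unique Nash distribution.*

**Proof** Since $\Delta$ is compact, it suffices to show that every limit point of $(\pi_n)$ lies in $E$.

*Classes 1 and 2.* These games satisfy

$$\xi\cdot A\xi\le0\qquad\text{whenever }\textstyle\sum_a\xi(a)=0. \tag{11}$$

For zero-sum games the form vanishes. At an interior ESS all coordinates of $A\pi^\star$ are equal, so $\xi\cdot A\pi^\star=0$. For $\xi\neq0$ and small $s>0$, the ESS inequality at $\pi^\star+s\xi$ then reads $-s^2\,\xi\cdot A\xi>0$.

The coordinates of $d_n$ sum to zero, so (11) gives $g_n\le0$ for all $n$. Lemma 3 now shows that every limit point lies in $E$.

*Class 3.* Put $\Phi(\pi)=W(A\pi)-\frac12\pi\cdot A\pi$ and $L_n=\Phi(\pi_n)-g_n$. Since $A$ is symmetric, (8) gives $\Phi(\pi_{n+1})-\Phi(\pi_n)=\mu_n\{d_n\cdot Ad_n+o(1)\}$. With (9) this yields

$$L_{n+1}-L_n=\mu_n\{g_n+o(1)\}. \tag{12}$$

We first show that the bounded sequence $L_n$ converges. The set $E$ is compact and discrete, hence finite. If $L_n$ does not converge, choose $\ell\notin\Phi(E)$ strictly between its lower and upper limits. Then $L_n\ge\ell>L_{n+1}$ for infinitely many $n$. Along these indices, (12) gives $L_n\to\ell$ and $\limsup g_n\le0$. Let $(p,g)$ be a limit point of $(\pi_n,g_n)$ along them. By Lemma 3, $g=0$ and $p\in E$, so $\ell=\Phi(p)\in\Phi(E)$, a contradiction.

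Next we show that $\limsup g_n\le0$. Otherwise $g_n>2\gamma$ for some $\gamma>0$ and infinitely many $n$. By (9) there is $C>0$ with $|g_{k+1}-g_k|\le C\mu_k$ for all $k$. For each such $n$, let $n'$ be the first index with $\sum_{k=n}^{n'-1}\mu_k\ge\gamma/C$. Then $g_k>\gamma$ for $n\le k<n'$. If $n$ is large, (12) gives $L_{n'}-L_n\ge\gamma^2/(2C)$, contradicting the convergence of $L_n$.

Thus $\limsup g_n\le0$, and Lemma 3 again shows that every limit point lies in $E$.

*Class 4.* Let $E=\{\pi^*\}$. Put $S_k(p)=\sum_{a\ge k}p(a)$, and write $p\preceq p'$ when $S_k(p)\le S_k(p')$ for all $k$.

The map $f$ preserves this order on $\Delta$. Indeed, for $a'>a$ the function $w(b)=A_{a'b}-A_{ab}$ is nondecreasing, so

$$(Ap)(a')-(Ap)(a)=w(1)+\sum_{k=2}^m\{w(k)-w(k-1)\}S_k(p)$$

is nondecreasing in $p$. Take $p\preceq p'$ and use the same $\varepsilon$ at both states. The action chosen at $Ap$ still beats every lower action at $Ap'$, so the action chosen at $Ap'$ is at least as high. Hence $f(p)\preceq f(p')$.

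The numbers $\limsup_nS_k(\pi_n)$ are nonnegative, nonincreasing in $k$, and equal to $1$ at $k=1$. They therefore equal $S_k(\bar p)$ for some $\bar p\in\Delta$. Every limit point $p$ of $(\pi_n)$ satisfies $p\preceq\bar p$, and so $f(p)\preceq f(\bar p)$. Lemma 1, applied to $S_k(\pi_n)$ with (3) and (6), now gives

$$S_k(\bar p)\le\limsup_nS_k(f(\pi_n))\le S_k(f(\bar p)).$$

Thus $\bar p\preceq f(\bar p)\preceq f(f(\bar p))\preceq\cdots$. This monotone sequence converges, and by continuity its limit is a fixed point of $f$. Hence $\bar p\preceq\pi^*$, that is, $\limsup_nS_k(\pi_n)\le S_k(\pi^*)$ for all $k$. The same argument with lower limits and reversed inequalities gives $\liminf_nS_k(\pi_n)\ge S_k(\pi^*)$. Therefore $\pi_n\to\pi^*$. ∎

The proof for classes 1 and 2 covers every game satisfying (11). The known uniqueness of the Nash distribution in these games can also be read from (7). If $p,p'\in E$, take $q=Ap$ and $q'=Ap'$. The right side of (7) is then at most zero, so $q'$, like $q$, minimises $r\mapsto W(r)-p\cdot r$. Hence $p'=\beta(q')=p$.

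## 4 An example

Boltzmann choice shows what $g_n$ measures. Here $\beta(q)(a)\propto e^{q(a)/\tau}$ with $\tau>0$, and $W(q)=\tau\log\big(\frac1m\sum_ae^{q(a)/\tau}\big)$. Inequality (10) holds at every limit point $(p,g)$, whatever the sign of $g$, and $p$ is interior by the first step of Theorem 2. The choice $q(a)=\tau\log p(a)$ turns it into

$$\tau\sum_ap(a)\log\frac{p(a)}{f(p)(a)}\le g.$$

So, in the limit, $g_n/\tau$ bounds the relative entropy of the population with respect to its own smooth best response.

In Rock–Scissors–Paper, $A$ is skew-symmetric and $g_n=0$ for all $n$. The uniform distribution is a Nash distribution, hence the only one, and $\pi_n$ converges to it almost surely under (4). This includes the rates $\lambda_n=n^{-0.7}$, $\mu_n=n^{-1}$ ($n\ge1$) of Leslie and Collins's second experiment. Their first experiment has $\lambda_n=\mu_n$ and lies outside (4).

## 5 Conclusion

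Under (P) and (4), one convergent martingale reduces the learning process to the deterministic relations (3) and (6). Convergence in the four classes of Theorem 4 then follows from comparing running averages, without finding the chain recurrent set of any flow. The differential equation and the Lipschitz condition enter only in the second assertion of Theorem 2, whose statement refers to them.

## References

Benaïm, M. (1999). "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, pp. 1–68. Berlin: Springer.

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Belmont, MA: Athena Scientific.

Borkar, V. S. (1997). "Stochastic approximation with two time scales," *Systems Control Lett.* **29**, 291–294.

Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A. and Wierman, A. (2023). "A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games," arXiv:2303.03100.

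Fox, M. J. and Shamma, J. S. (2013). "Population games, stable games, and passivity," *Games* **4**, 561–583.

Hofbauer, J. (2000). "From Nash and Brown to Maynard Smith: equilibria, dynamics, and ESS," *Selection* **1**, 81–88.

Hofbauer, J. and Sandholm, W. H. (2002). "On the global convergence of stochastic fictitious play," *Econometrica* **70**, 2265–2294.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer.

Leslie, D. S. and Collins, E. J. (n.d.). "Population-level reinforcement learning resulting in smooth best response dynamics," manuscript, University of Bristol.

McFadden, D. (1981). "Econometric models of probabilistic choice," in *Structural Analysis of Discrete Data with Econometric Applications* (C. F. Manski and D. McFadden, Eds.), pp. 198–272. Cambridge, MA: MIT Press.

Milgrom, P. and Roberts, J. (1990). "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica* **58**, 1255–1277.

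Park, S., Shamma, J. S. and Martins, N. C. (2018). "Passivity and evolutionary game dynamics," arXiv:1803.07744.

Shamma, J. S. and Arslan, G. (2004). "Unified convergence proofs of continuous-time fictitious play," *IEEE Trans. Automat. Control* **49**, 1137–1142.

Topkis, D. M. (1978). "Minimizing a submodular function on a lattice," *Oper. Res.* **26**, 305–321.

Vidyasagar, M. (2026). "Convergence of two time-scale stochastic approximation: a martingale approach," arXiv:2603.14481.
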